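# On the Complexity of Differentially Private Best-Arm Identification at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed-confidence Best-Arm Identification (BAI) under $\epsilon$-global Differential Privacy (DP), the known upper and lower bounds match only when the instance is fixed and the risk $\delta$ tends to zero. We determine the sample complexity up to absolute constants for every Bernoulli instance, every $\epsilon>0$ and every $\delta\le1/10$. First, we prove a lower bound on the cost averaged over the labellings of the arms. Its privacy term is $\epsilon^{-1}T^\star_{\rm TV}(\log(1/\delta)+\mathrm{Ent}_1)$, where $T^\star_{\rm TV}$ is the Total Variation (TV) characteristic time and $\mathrm{Ent}_1$ is a *TV gap entropy*. This bound can exceed the earlier ones by an unbounded factor. Second, we give a private algorithm that knows nothing about the instance and matches the bound up to one additive iterated-logarithm term. No algorithm avoids this term on all instances, and tuning one scalar removes it on any given instance.

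## 1 Introduction

In fixed-confidence BAI, a learner samples $K$ reward distributions until it can name the one with the largest mean, with error probability at most $\delta$. When each sample is a patient's response, the published sequence of treatments should not reveal any single response. Azize, Jourdan, Al Marjani and Basu [2023] formalised this requirement as $\epsilon$-global DP for BAI and proved that
$$\mathbb E[\tau]\ge\max\{T^\star_{\rm KL},\,T^\star_{\rm TV}/(6\epsilon)\}\log(1/3\delta).$$
Their algorithm AdaP-TT matches this bound up to constants as $\delta\to0$, for small $\epsilon$ and comparable gaps. Jourdan and Azize [2025] reduced the ratio between the bounds to less than 8 for every $\epsilon$, again as $\delta\to0$.

This limit hides every cost that does not grow with $\log(1/\delta)$. Azize et al. [2023, Appendix E] leave the non-asymptotic problem open. It consists of two questions.

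1. *How many samples does private BAI require at a given risk?*
2. *Can an algorithm reach this number without knowing the instance?*

**Contributions.** Let $\Delta_a$ be the gaps, $v$ the variance of the best arm, and $H_i=\sum_a\Delta_a^{-i}$. Let $\mathrm{Ent}_i$ be the entropy of the split of $H_i$ among dyadic gap scales (Section 2). We show that the answer to the first question is, up to absolute constants,
$$\mathcal C=\underbrace{T^\star_{\rm KL}\log\frac1\delta+vH_2\,\mathrm{Ent}_2+H_1}_{\text{cost without privacy}}+\underbrace{\frac{H_1}{\epsilon}\Big(\log\frac1\delta+\mathrm{Ent}_1\Big)}_{\text{cost of privacy}}.\tag{1}$$

1. *Lower bound.* Every $\delta$-correct $\epsilon$-global DP strategy needs $\mathcal C/36$ samples on average over the labellings of the instance (Theorem 1).
2. *Algorithm design.* Private Gated Elimination (PGE) uses $O(\mathcal C)$ samples plus a two-arm adaptation term (Theorem 4). That term is unavoidable in general (Proposition 1), and it disappears for a suitable initial budget (Corollary 1). We assume only that the best arm is unique.
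3. *Technical tools.* We transfer events of small probability between instances under DP. We use a variance-stabilising transform that accounts for the Laplace noise, and a two-arm *gate* that makes errors summable over infinitely many restarts. A *scout* pass handles means close to 1.

### 1.1 Related works

**Lower bounds.** Kaufmann et al. [2016] and Garivier and Kaufmann [2016] give the non-private bounds. Jourdan and Azize [2025] sharpen the private bound above to $T^\star_\epsilon\log(1/3\delta)$, where $T^\star_\epsilon$ is built from a divergence interpolating between KL and TV. Each of these bounds is a characteristic time multiplied by about $\log(1/\delta)$.

**Non-private BAI at moderate confidence.** Chen and Li [2016] introduced the gap entropy $\mathrm{Ent}_2$ and conjectured the complexity $H_2(\log(1/\delta)+\mathrm{Ent}_2)$ for unit-variance Gaussian arms. Chen, Li and Qiao [2017] came close to proving this. Aronow, Kallus and Lopatto [2026] and Yao, Zhao and Zhou [2026] proved it.

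We borrow several ideas from these works.

- Growing budgets, with risk allocated in proportion to work, come from Chen, Li and Qiao.
- The counting argument at a common tied instance (Appendix B.2) appears in both 2026 papers.
- Splitting the arms according to the budget follows Aronow et al.
- Reusing a reference estimate while the active set halves, and taking the geometric mean of two error bounds, appear in Yao et al.

Selecting the reference arm by median elimination [Even-Dar et al., 2006] goes back to Karnin et al. [2013]. These results do not cover privacy or the dependence on the Bernoulli variance.

**Private BAI algorithms.** AdaP-TT, its refinement by Azize et al. [2024], and DP-TT [Jourdan and Azize, 2025] have asymptotic guarantees. DP-SE [Sajed and Sheffet, 2019] has a finite-$\delta$ guarantee, but pays for a union bound over arms and phases. Chen, Bian, Wu and Tan [2026] study the fixed-budget problem.

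## 2 Differential privacy and best arm identification

**BAI with fixed confidence.** An instance is a vector $\mu\in(0,1)^K$ of Bernoulli means, with $K\ge2$ and a unique best arm $\star$. A strategy pulls arm $a$ a total of $N_a$ times, stops after $\tau=\sum_aN_a$ pulls, and recommends $\hat a$. It is *$\delta$-correct* if $\mathbb P_\mu(\tau<\infty,\hat a=\star)\ge1-\delta$ on every instance. Throughout, $\delta\le1/10$.

Following Chen and Li [2016], we measure a strategy by $\bar\tau(\mu)$, the average of $\mathbb E[\tau]$ over the $K!$ relabellings of $\mu$. For a strategy that treats labels symmetrically, this is just $\mathbb E_\mu[\tau]$.

**Global DP.** A transcript is a finite sequence $o=(a_1,\dots,a_T,\hat a)$. Let $f_o(r)$ be the probability of producing $o$ when the successive pulls return $r_1,\dots,r_T$.

**Definition 1** [Azize et al., 2023]. A strategy is *$\epsilon$-global DP* if $f_o(r)\le e^\epsilon f_o(r')$ for every $o$ and all $r,r'$ that differ in one coordinate.

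The original definition uses tables of potential rewards. It is equivalent, because only one entry of each row is read.

**Complexity measures.** Let $\mathrm{kl}$ be the Bernoulli relative entropy and $\mathrm{Alt}(\mu)$ the set of instances whose best arm is not $\star$. With $\omega$ ranging over the simplex,
$$(T^\star_{\rm KL})^{-1}=\max_\omega\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_a\omega_a\,\mathrm{kl}(\mu_a,\lambda_a).$$
Put $\Delta_a=\mu_\star-\mu_a$, $\Delta_{\min}=\min_{a\ne\star}\Delta_a$, $v=\mu_\star(1-\mu_\star)$ and $G_k=\{a:2^{-k-1}<\Delta_a\le2^{-k}\}$. For $i\in\{1,2\}$, define
$$H_i=\sum_{a\ne\star}\Delta_a^{-i},\qquad p^{(i)}_k=\frac1{H_i}\sum_{a\in G_k}\Delta_a^{-i},\qquad \mathrm{Ent}_i=\sum_kp_k^{(i)}\log\frac1{p_k^{(i)}}.$$
Proposition 1 of Azize et al. [2023] states that $T^\star_{\rm TV}=H_1+1/\Delta_{\min}$, which lies in $[H_1,2H_1]$. We therefore call $\mathrm{Ent}_1$ the *TV gap entropy*.

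The symbols $\lesssim$, $\asymp$ and $C$ refer to absolute constants. We write $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. We often use the inequality
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{2}$$

## 3 Lower bound on sample complexity at every confidence level

We begin with three ways to move an event from one instance to another.

**Lemma 1 (Change of measure under DP).** Consider an $\epsilon$-global DP strategy with $\mathbb E_\mu[\tau]<\infty$. Let $\lambda\in(0,1)^K$, with ties allowed, and let $E$ be a set of transcripts. Put $d_a=|\mu_a-\lambda_a|$.

- (a) $\mathrm{kl}(\mathbb P_\mu(E),\mathbb P_\lambda(E))\le\min\big\{\sum_a\mathbb E_\mu[N_a]\,\mathrm{kl}(\mu_a,\lambda_a),\ \epsilon\sum_a\mathbb E_\mu[N_a]\,d_a\big\}$.
- (b) $\mathbb P_\mu(E)-\mathbb P_\lambda(E)\le\sum_a\mathbb E_\mu[N_a]\,d_a$.
- (c) If $\mu$ and $\lambda$ differ only at arm $a$, and $N_a\le n$ on $E$, then $\mathbb P_\mu(E)-\mathbb P_\lambda(E)\le\min\{\sqrt{n\,\mathrm{kl}(\mu_a,\lambda_a)/2},\ \epsilon nd_a\}$.

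Part (a) is due to Kaufmann et al. [2016] and Jourdan and Azize [2025]. We include its proof because we apply it at tied instances, where the strategy may never stop.

**Theorem 1 (Lower bound).** Let $\epsilon>0$ and $\delta\le1/10$. Every $\delta$-correct $\epsilon$-global DP strategy satisfies, on every instance,
$$\bar\tau(\mu)\ge\max\Big\{\frac34T^\star_{\rm KL}\log\frac1\delta,\ \ \frac{vH_2\,\mathrm{Ent}_2}{16},\ \ \frac45H_1,\ \ \frac{3H_1}{4\epsilon}\log\frac1\delta,\ \ \frac{H_1\,\mathrm{Ent}_1}{16\,\epsilon}\Big\}\ge\frac{\mathcal C}{36}.$$

*Proof sketch.* Suppose the strategy abandons an arm of gap $\Delta$ after about $x/(\epsilon\Delta)$ pulls. By privacy, it abandons a tied best arm at the same scale with probability $e^{-O(x)}$. Distant scales give disjoint events, so only $e^{O(x)}$ scales can be this cheap. The full proof is in Appendix B.

**Comments on the lower bound.** The first three bounds do not use privacy. The last one says that a private strategy also pays, at rate $1/\epsilon$, for not knowing the scale of each gap.

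A strategy used on many instances pays a further cost. The next result is a private analogue of the bound of Farrell [1964].

**Proposition 1 (Cost of adaptation).** Let $\mu^{(k)}=(\frac12,\frac12-2^{-k})$ and $m\ge e^{10}$. For every $\delta$-correct $\epsilon$-global DP strategy, all but at most $80\sqrt m$ of the integers $k\in[2,m]$ satisfy
$$\mathbb E_{\mu^{(k)}}[\tau]\ge\frac1{80}\Big(4^k+\frac{2^k}\epsilon\Big)\log m.$$

## 4 Algorithm design: Private Gated Elimination (PGE)

Set $\bar\epsilon=\min(\epsilon,1)$, $t_r=4^r/\bar\epsilon$ and $\eta=10^{-12}\delta^2$.

**Private primitives.** The algorithm reads rewards only through $\mathrm{Sum}(a,n)$. This query pulls arm $a$ afresh $n$ times and returns the total reward plus Laplace noise of scale $1/\epsilon$. For $y\in[0,1]$, define
$$\rho_t(y)=\sqrt{\frac{y(1-y)}t+\frac1{(\bar\epsilon t)^2}},\qquad\varphi_t(y)=\int_0^y\frac{dx}{\rho_t(x)}.$$
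The map $\varphi_t$ is the classical arcsine transform, modified to include the privacy noise. We use three subroutines, with ties broken by label.

- $\mathrm{Score}(a,t,\alpha,u)$ takes $n=\lceil32t(u+2)/\alpha^2\rceil$, clips $\mathrm{Sum}(a,n)/n$ to $[0,1]$, and applies $\varphi_t$. The score is *accurate* if it is within $\alpha$ of $\varphi_t(\mu_a)$.
- $\mathrm{ME}^+(S,t)$ is median elimination. Stage $i=1,2,\dots$ computes $\mathrm{Score}(a,t,0.05\cdot0.9^{i-1},i+6)$ for each remaining arm and keeps the top half, rounded up. It ends when one arm remains. $\mathrm{ME}^-$ keeps the bottom half instead.
- $\mathrm{Flag}(a,t,u)$ is true if $tu-\mathrm{Sum}(a,tu)>100u$. It is used only when $\epsilon>1$, with positive integers $t,u$.

The algorithm makes independent runs with doubling budgets $W$. Within a run, write
$$L(w)=\log(1/\eta)+\log_+(W/w).$$

**Algorithm 1: PGE with initial budget $B>0$.** Run $j=1,2,\dots$ starts with $W=W_j=2^{j-1}B$ and $S=[K]$. It sets $U=\mathrm{Scout}(W)$ if $\epsilon>1$, and $U=0$ otherwise. It then performs rounds $r=0,1,\dots$ as follows.

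1. *Budget.* Set $w_r=t_r|S|$. Set $\ell_r=\min\{\epsilon,1+\log(U/t_r)\}$ if $t_r\le U$, and $\ell_r=1$ otherwise. The charge of the round is
$$w_r\big(1+L(w_r)/\ell_r\big)+t_r\big(L(t_r)+2\log j\big).$$
If the charges of rounds $0,\dots,r$ sum to more than $W$, abort the run.
2. *Gate.* Let $b=\mathrm{ME}^+(S,t_r)$ and $b'=\mathrm{ME}^-(S,t_r)$. Let $\theta$ and $\theta'$ be the values of $\mathrm{Score}(\cdot,t_r,1,L(t_r)+2\log j)$ on $b$ and $b'$. The gate opens if $\theta'<\theta-5$. Otherwise, go to the next round.
3. *Sweeps.* For $i=1,2,\dots$, as long as $1\le|S\setminus\{b\}|\le2^{1-i}w_r/t_r$, put $u=\lceil L(w_r)/\ell_r\rceil+i$ and test each $a\in S\setminus\{b\}$:
   - if $t_r>U$, remove $a$ when $\mathrm{Score}(a,t_r,1,u)<\theta-5$;
   - if $t_r\le U$, remove $a$ when $\mathrm{Flag}(a,t_r,u)$ is true.
4. *Stopping.* If $S=\{b\}$, stop and recommend $b$.

When $\epsilon$ is large and the best arm almost never fails, a few failures are strong evidence against an arm. The scout detects this situation by finding a lower estimate $U$ of $1/(1-\mu_\star)$.

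**Algorithm 2: $\mathrm{Scout}(W)$.** Start with $U=0$ and a separate active set $S=[K]$. For $r=0,1,\dots$, do the following.

1. Set $w=t_r|S|$ and charge $w(1+L(w)/\epsilon)+t_rL(t_r)$. If $S$ is empty or the scout's total charge exceeds $W$, return $U$.
2. Let $b=\mathrm{ME}^+(S,t_r)$. If $\mathrm{Flag}(b,t_r,\lceil L(t_r)\rceil)$ is false, set $U=t_r/400$.
3. Remove each $a\in S$ for which $\mathrm{Flag}(a,t_r,\lceil L(w)/\epsilon\rceil)$ is true.

The next three theorems hold for every $B>0$, every $\epsilon>0$ and arbitrary reward distributions on $[0,1]$. The quantity $\mathcal C$ is computed from their mean vector $\mu$.

**Theorem 2 (Privacy).** PGE is $\epsilon$-global DP.

*Proof sketch.* Each reward enters exactly one noisy sum. See Appendix C.

**Theorem 3 ($\delta$-correctness).** PGE is $\delta$-correct.

*Proof sketch.* The sweeps of every run receive the same risk, so a union bound over runs fails. We instead use two facts. A run whose budget is far too small can stop only after many mistakes. A run with a large budget opens its gate only while cheap arms remain, and those rounds use little of its risk. See Appendix D.

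Define the cost of an arm by
$$c_a=\frac v{\Delta_a^2}+\frac1{\bar\epsilon\Delta_a},\qquad c_{\max}=\max_{a\ne\star}c_a,\qquad c_\star=\infty.$$

**Theorem 4 (Expected sample complexity).** On every instance, PGE satisfies
$$\mathbb E[\tau]\lesssim B+\mathcal C+c_{\max}\log\log(16+c_{\max}/B).$$
In particular, the instance-independent choice $B=1/\bar\epsilon$ gives
$$\mathbb E[\tau]\lesssim\mathcal C+c_{\max}\log\log(16/\Delta_{\min}).$$

*Proof sketch.* Arm $a$ leaves the active set when $t_r\asymp c_a$. Allocating risk in proportion to $w_r$ is, up to constants, as good as any fixed allocation over rounds. The best fixed allocation gives the entropies. See Appendix E.

**Comparison to the lower bound.** Since $c_{\max}\lesssim\mathcal C$, the choice $B=c_{\max}$ gives the characterisation announced in (1).

**Corollary 1 (Complexity of private BAI).** For all $K\ge2$, $\epsilon>0$, $\delta\le1/10$ and every Bernoulli instance $\mu$,
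$$\inf\bar\tau(\mu)\asymp\mathcal C,$$
where the infimum is over strategies that are $\epsilon$-global DP and $\delta$-correct on all instances.

Taking $\epsilon$ large shows that the first three terms of (1) give the non-private Bernoulli complexity. Privacy therefore costs only a constant factor exactly when the last term of (1) is at most a constant times their sum. At finite $\delta$, the boundary between the two privacy regimes depends on both entropies.

**Comparison to DP-SE and DP-TT.** DP-SE pays a factor of order $\log(K\log(2/\Delta_a)/\delta)$ on each arm. PGE replaces it with $\log(1/\delta)$ plus an entropy, and pays the iterated logarithm for one arm only.

The constants of PGE are large, and it does not improve the leading constant of DP-TT as $\delta\to0$. The two guarantees can be combined. Run both algorithms at risk $\delta/2$, give PGE a fraction $\gamma$ of the users, and return the first answer. Each reward still enters at most one noisy sum. Theorem 4 then loses a factor $1/\gamma$, and the asymptotic constant of DP-TT loses a factor $1/(1-\gamma)$.

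## 5 An instance that separates the bounds

Let $\mu_\star=1/2$ and $m\ge2$. For $k=2,\dots,m+1$, take $2^{m+1-k}$ arms of gap $2^{-k}$. Then
$$K=2^m,\qquad H_1=2mK,\qquad \mathrm{Ent}_1=\log m,\qquad \mathrm{Ent}_2\lesssim1,\qquad T^\star_{\rm KL}\asymp H_2\asymp K^2.$$
For $\epsilon\le1/K$, the complexity is of order
$$\frac{K\log K}\epsilon\Big(\log\frac1\delta+\log\log K\Big).$$
The earlier private lower bounds are $O((T^\star_{\rm KL}+H_1/\epsilon)\log(1/\delta))$. For the bound of Jourdan and Azize, this follows from Theorem 4 by letting $\delta\to0$. At fixed $\delta$, they are therefore too small by a factor of order $\log\log K$ on this instance. The usual gap entropy $\mathrm{Ent}_2$ is bounded here, so the extra factor is caused by privacy.

## 6 Conclusion and future works

Formula (1) gives the sample complexity of private Bernoulli BAI uniformly in the instance, the privacy budget and the risk. Our results are theoretical, and we have not tuned the constants or run experiments. It would be useful to obtain the same guarantee with a practical Top Two rule, and to find the corresponding formula under approximate or Rényi DP.

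# Appendix

## A Outline

Appendix B proves Lemma 1, Theorem 1 and Proposition 1. Appendices C, D and E prove Theorems 2, 3 and 4, respectively.

## B Lower bounds on sample complexity

### B.1 Change of measure: Proof of Lemma 1

At each pull of arm $a$, draw a pair $(R_t,R'_t)$ with marginals $\mathrm{Ber}(\mu_a)$ and $\mathrm{Ber}(\lambda_a)$, whose entries differ with probability $d_a$. Show only $R_t$ to the strategy. Let $D$ count the pulls at which the entries differ, and let $\Lambda$ be the log-likelihood ratio of $\mu$ to $\lambda$ on the observed rewards. Wald's identity gives
$$\mathbb E[D]=\sum_a\mathbb E_\mu[N_a]\,d_a,\qquad\mathbb E[\Lambda]=\sum_a\mathbb E_\mu[N_a]\,\mathrm{kl}(\mu_a,\lambda_a).$$

Fix a transcript $o$ and draw independent pairs along its actions. Then $\mathbb P_\mu(o)$ and $\mathbb P_\lambda(o)$ are the expectations of $f_o(R)$ and $f_o(R')$. Iterating Definition 1 gives $f_o(R')\ge e^{-\epsilon D}f_o(R)$, and the two values coincide when $D=0$. Summing over the transcripts in any set $A$, we obtain
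$$\mathbb P_\lambda(A)\ge\mathbb E[\mathbf 1_Ae^{-\epsilon D}],\qquad\mathbb P_\lambda(A)\ge\mathbb P(A,\,D=0),\qquad\mathbb P_\lambda(A)=\mathbb E[\mathbf 1_Ae^{-\Lambda}].\tag{3}$$

(a) For $Z\in\{\epsilon D,\Lambda\}$, Jensen's inequality and (3) give $\mathbb P_\mu(A)\log\frac{\mathbb P_\mu(A)}{\mathbb P_\lambda(A)}\le\mathbb E[\mathbf 1_AZ]$. Add this inequality for $A=E$ and for the set of all other transcripts. The latter set has $\mathbb P_\lambda$-probability at most $1-\mathbb P_\lambda(E)$, so the claim follows.

(b) Use the second relation in (3) and $\mathbb P(D\ge1)\le\mathbb E[D]$.

(c) By (3), the difference is at most $\epsilon\,\mathbb E[D\mathbf 1_E]$. On $E$, the count $D$ is at most the number of disagreements among the first $\lfloor n\rfloor$ pairs of arm $a$. This gives the bound $\epsilon nd_a$.

Moreover, $E$ is determined by the first $\lfloor n\rfloor$ rewards of arm $a$, the rewards of the other arms, and the internal randomness. Pinsker's inequality gives the other bound. ∎

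### B.2 Proof of Theorem 1

Apply a uniformly random relabelling before running the strategy. This preserves privacy and correctness, and gives a symmetric strategy with $\mathbb E_\mu[\tau]=\bar\tau(\mu)$. We may assume that this value is finite. Note that $\mathrm{kl}(1-\delta,\delta)\ge\frac34\log(1/\delta)\ge1$.

Let $h_a$ denote either $v/\Delta_a^2$ for all $a\neq\star$, or $1/(\epsilon\Delta_a)$ for all $a\neq\star$. Put $\alpha_a=\mathbb E_\mu[N_a]/h_a$.

**Step 1: Terms without entropy.** Take $E=\{\hat a=\star\}$. Applying Lemma 1(a) to every $\lambda\in\mathrm{Alt}(\mu)$ gives the first term of the theorem.

Now raise only arm $a$, to $\mu_\star+\xi$, and let $\xi\downarrow0$. Lemma 1(a), inequality (2) and Lemma 1(b) give
$$\alpha_a\ge\mathrm{kl}(1-\delta,\delta)\ge1,\qquad\mathbb E_\mu[N_a]\ge(1-2\delta)/\Delta_a.$$
Summing over $a$ gives the third and fourth terms.

**Step 2: A window for $N_a$.** Let $x\ge\alpha_a$ and $I_a=(h_a/50,\,5xh_a]$. With the same alternatives, Lemma 1(c) gives
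$$\mathbb P_\mu(\hat a=\star,\ N_a\le h_a/50)\le\delta+0.1.$$
Hence $\mathbb P_\mu(N_a\le h_a/50)\le0.3$. Markov's inequality gives $\mathbb P_\mu(N_a>5xh_a)\le0.2$. Therefore $\mathbb P_\mu(N_a\in I_a)\ge1/2$.

Suppose that $\lambda$ is obtained by raising at most two arms, each with $\alpha$-value at most $x$, to means at most $\mu_\star$. The right side of Lemma 1(a) is then at most $2x$. Since $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$, we get
$$\mathbb P_\lambda(\tau<\infty,\ N_a\in I_a)\ge e^{-4x}/4.\tag{4}$$

**Step 3: Counting cheap groups.** Let $A_k=\min_{a\in G_k}\alpha_a$ for each nonempty group, and fix $x\ge1$. From every group with $A_k\le x$, select one minimising arm. If any arm is selected, let $b$ be the one with the largest gap. Let $\lambda$ be $\mu$ with arm $b$ raised to $\mu_\star$.

For a selected arm $a\ne b$, start from $\mu$, raise $a$ to $\mu_\star$, and raise $b$ to $\mu_a$. The result is $\lambda$ with coordinates $a$ and $b$ exchanged. By (4) and symmetry, every selected arm $a$, including $b$, satisfies
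$$\mathbb P_\lambda(\tau<\infty,\ N_b\in I_a)\ge e^{-4x}/4.$$

If a given integer lies in $I_a$, then $\Delta_a$ is confined to an interval whose endpoints have ratio at most $250x$. Such an interval meets at most $\log_2(250x)+2\le10x$ groups. Summing the last display over the selected arms yields
$$\#\{k:A_k\le x\}\le40xe^{4x}.\tag{5}$$

**Step 4: Entropy.** By (5), $\sum_ke^{-8\lceil A_k\rceil}\le\sum_{n\ge1}40ne^{-4n}<1$. Let $p_k$ be the share of $\sum_ah_a$ carried by $G_k$. Gibbs' inequality gives
$$\sum_kp_k\log\frac1{p_k}\le8\sum_kp_k\lceil A_k\rceil\le16\sum_kp_kA_k\le\frac{16\,\mathbb E_\mu[\tau]}{\sum_ah_a}.$$
The two choices of $h$ give the two entropy terms. Finally, $\frac43+16+\frac54+\frac43+16<36$. ∎

### B.3 Proof of Proposition 1

Step 2 does not use symmetry. Apply it to the second arm of each $\mu^{(k)}$, with the common alternative $\lambda=(\frac12,\frac12)$. Let $h^{(k)}$ be either $4^k/4$ or $2^k/\epsilon$. The overlap count of Step 3 shows that at most $40xe^{4x}\le40e^{5x}$ indices $k$ have $\mathbb E_{\mu^{(k)}}[\tau]\le xh^{(k)}$. Take $x=(\log m)/10$ and discard the exceptional indices for both choices of $h$. ∎

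## C Privacy analysis: Proof of Theorem 2

Every decision of PGE is a deterministic function of the previous answers to $\mathrm{Sum}$. Fix a transcript $o$ of length $T$. The set of answer sequences $(y_1,\dots,y_M)$ that produce $o$ does not depend on the rewards. Each such sequence determines a partition $J_1,\dots,J_M$ of the $T$ pulls.

The probability $f_o(r)$ is the integral over this set, summed over $M$, of
$$\prod_{i=1}^M\frac\epsilon2\exp\Big(-\epsilon\Big|y_i-\sum_{t\in J_i}r_t\Big|\Big).$$
Changing one reward in $[0,1]$ changes one factor, by a ratio of at most $e^\epsilon$. ∎

## D Correctness of PGE

### D.1 Technical results

Let $g_t(a)=\varphi_t(\mu_\star)-\varphi_t(\mu_a)$. All guarantees for subroutines hold conditionally on the past.

**Lemma 2 (Geometry).**

- (a) If $t\le c_a$, then $g_t(a)\le3$. If $t\ge c_a$, then $g_t(a)\ge\frac12\sqrt{t/c_a}$.
- (b) If $\epsilon>1$, $t(1-\mu_\star)\le1$ and $t\le4c_a$, then $t(1-\mu_a)\le6$.

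*Proof.* Both claims are trivial for $a=\star$, so let $a\ne\star$.

(a) Since $t\rho_t\ge1$, we have $|\rho_t'(y)|=|1-2y|/(2t\rho_t(y))\le1/2$. Put $\sigma=1/(\bar\epsilon\Delta_ac_a)\in[0,1]$. Then
$$\rho_{c_a}(\mu_\star)^2/\Delta_a^2=1-\sigma+\sigma^2\in[3/4,1].$$
Hence $\rho_{c_a}\in[\Delta_a/3,\,2\Delta_a]$ on $[\mu_a,\mu_\star]$, which gives $g_{c_a}(a)\in[1/2,3]$. The claim follows because $g_t(a)/\sqrt t$ is nondecreasing in $t$.

(b) Put $y=t\Delta_a$. Since $tv\le1$, we have $1/4\le c_a/t\le y^{-2}+y^{-1}$. Thus $y\le5$. ∎

**Lemma 3 (Subroutines).** Let $t\ge1$, $u\ge1$ and $0<\alpha\le1$.

- (a) $\mathrm{Score}(a,t,\alpha,u)$ is accurate with probability at least $1-e^{-u}$.
- (b) $\mathrm{ME}^\pm(S,t)$ uses $O(t|S|)$ pulls. With probability at least $0.99$, its output $b$ has $\varphi_t(\mu_b)$ within 1 of the maximum (respectively minimum) over $S$.
- (c) Let $\epsilon>1$ and $z=t(1-\mu_a)$. If $z\le6$, then $\mathrm{Flag}(a,t,u)$ is true with probability at most $(z/18)^{50u}+e^{-50\epsilon u}$. If $z\ge400$, it is false with probability at most $2e^{-zu/8}$.

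*Proof.* (a) Put $u'=u+2$. The reward variance is at most $\mu_a(1-\mu_a)$. By Bernstein's inequality and the Laplace tail, with probability at least $1-3e^{-u'}$ the error of the noisy mean is at most
$$\sqrt{\frac{2\mu_a(1-\mu_a)u'}n}+\frac{2u'}{3n}+\frac{u'}{\epsilon n}\le\frac{\alpha}2\rho_t(\mu_a).$$
Clipping does not increase the error. Within this distance of $\mu_a$, the Lipschitz bound gives $\rho_t\ge\rho_t(\mu_a)/2$. The score is therefore accurate.

(b) Stage $i$ has at most $2^{2-i}|S|$ arms and accuracy $\alpha_i=0.05\cdot0.9^{i-1}$. The costs sum to $O(t|S|)$ because $2\cdot0.9^2>1$.

The largest remaining value of $\varphi_t(\mu_a)$ drops by more than $2\alpha_i$ only if a fixed maximiser has an inaccurate score, or all kept arms do. By Markov's inequality, this has probability at most $3e^{-i-6}$. Now use $\sum_i2\alpha_i=1$ and $\sum_i3e^{-i-6}<0.01$. The argument for $\mathrm{ME}^-$ is symmetric.

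(c) Let $Y$ be $tu$ minus the total reward, so that $\mathbb E[Y]=zu$. If $z\le6$, Chernoff's bound gives $\mathbb P(Y\ge50u)\le(ez/50)^{50u}$. The noise exceeds $50u$ in absolute value with probability $e^{-50\epsilon u}$.

If $z\ge400$, then $\mathbb P(Y\le zu/2)\le e^{-zu/8}$. The noise exceeds $zu/4$ in absolute value with probability at most $e^{-zu/4}$. ∎

### D.2 Progress within a run

We treat each run as an independent experiment, defined whether or not PGE reaches it. Let $S_r$ be the active set when the run arrives at round $r$, with $S_r=\emptyset$ if it never does. A nonempty $S_r$ has at least two arms.

A round is *executed* if it passes the budget check. The executed rounds satisfy
$$\sum_rw_r\le W,\qquad e^{-L(w_r)}=\eta w_r/W,\qquad e^{-L(t_r)}=\eta t_r/W.\tag{6}$$
For $a\ne\star$, let $r_a=\min\{r:t_r\ge c_a\}$, and let $R=\max_{a\ne\star}r_a$. Since $c_a\ge t_0$, we have $t_{r_a}\le4c_a$.

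**Lemma 4 (Progress).** Conditionally on any value of $U$, for all $a\ne\star$ and all $r$,
$$\mathbb P(a,\star\in S_r)\le16^{-(r-r_a-5)_+},\qquad\mathbb P(\star\in S_r)\le16^{-(r-R-5)_+}.$$

*Proof.* Consider an executed round $r\ge r_a+5$ with $a,\star\in S_r$. Lemma 2 gives $g_{t_r}(a)\ge16$. With probability at least $0.97$, both median eliminations succeed and both gate scores are accurate. On this event $b\ne a$, and
$$\theta\ge\varphi_{t_r}(\mu_\star)-2,\qquad\theta'\le\varphi_{t_r}(\mu_\star)-14.$$
The gate therefore opens.

Each test then removes $a$ with probability at least $0.99$. Indeed, an accurate score is at most $\varphi_{t_r}(\mu_\star)-15$, and a flag test has $z\ge t_r\Delta_a\ge t_r/c_a\ge1024$. The first sweep always takes place. So $a$ survives the round with probability at most $0.04\le1/16$, which proves the first bound.

If $r\ge R+5$, then $b=\star$ on the same event, and the argument applies to every other arm. By Markov's inequality, the probability that more than $2^{-i}|S_r|$ arms undergo and survive $i$ sweeps is at most $50^{-i}$. If this happens for no $i\ge1$, the sweeps continue until $S=\{\star\}$. The run thus reaches round $r+1$ with probability at most $0.03+1/49\le1/16$. ∎

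### D.3 Proof of Theorem 3

Almost sure stopping follows from Theorem 4, whose proof uses only Steps 1 and 2 below. It remains to bound the probability of a wrong answer.

**Step 1: Scouts and gates.** Call $U$ *valid* if $U(1-\mu_\star)\le1$. An invalid value can be set only in a scout round with $z_r=t_r(1-\mu_\star)>400$. Put $u=\lceil L(t_r)\rceil$. By Lemma 3(c), such a round sets $U$ with probability at most
$$2e^{-z_ru/8}\le2e^{-u}e^{-z_r/16}\le2\eta\,\frac{t_r}W\,e^{-z_r/16}.$$
Sum first over the runs with $W_j\ge t_r$, and then over these $r$. The probability that some run has an invalid $U$ is at most $\eta$.

By (6), some gate score of run $j$ is inaccurate with probability at most $2\sum_{t_r\le W}\eta t_r/(j^2W)\le3\eta/j^2$. These bounds sum to at most $5\eta$.

Let $e_j$ be the probability that run $j$ has a valid $U$, has only accurate gate scores, and returns a wrong arm. In Steps 2–4, we fix a run and condition on a valid $U$.

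**Step 2: Premature removals.** Call the removal of $a$ *premature* if it occurs in a round with accurate gate scores and $t_r\le c_a$. In such a round, $\theta\le\varphi_{t_r}(\mu_\star)+1$ and $g_{t_r}(a)\le3$. An accurate score therefore does not remove $a$. If $t_r\le U$, Lemma 2(b) gives $z_{r,a}:=t_r(1-\mu_a)\le6$.

By Lemma 3, the test of sweep $i$ removes $a$ prematurely with conditional probability at most
$$\beta=e^{-L(w_r)-i}+\mathbf 1\{t_r\le U\}\,(z_{r,a}/18)^{50i}.$$
Set $\beta=0$ for tests that cannot cause a premature removal. The numbers $z_{r,a}$ grow by a factor 4 per round. Together with (6), this shows that on every sample path
$$\sum_{\text{tests of }a}\beta\le\eta+4\cdot3^{-50}\le e^{-4}.\tag{7}$$

For $a=\star$ and $t_r\le U$, validity gives $z_{r,\star}/18\le e^{-\ell_r}$. The bound of Lemma 3(c) is then at most $2e^{-50\ell_ru}\le e^{-L(w_r)-i}$. So for either type of test, conditionally on the history up to an open gate with accurate scores,
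$$\mathbb P(\star\text{ is removed in round }r)\le\eta w_r/W.\tag{8}$$

**Step 3: A bound from the gate.** Define
$$F=\{a:c_a\le W\},\qquad s=\sum_{a\in F}\frac{c_a}W,\qquad n=K-|F|\ge1,\qquad m=s+n.$$
If the gate opens with accurate scores, then $g_{t_r}(b')>3$. Lemma 2 then gives $c_{b'}<t_r\le W$, so $S_r$ meets $F$. In that case $|S_r|\le2n|S_r\cap F|$.

A wrong answer requires the removal of $\star$. By (8) and Lemma 4,
$$e_j\le\frac{2\eta n}W\sum_{a\in F}\sum_rt_r16^{-(r-r_a-5)_+}\le2^{14}\eta\,ms.\tag{9}$$
Here the inner sum is at most $\frac53\,4^5t_{r_a}\le2^{13}c_a$.

**Step 4: A bound from the budget.** Let $y_a=\min(1,c_a/W)$, so that $\sum_{a\in[K]}y_a=m$. Let $X$ be the total $y$-weight of the prematurely removed arms.

Suppose that the run returns an arm and all its gate scores are accurate. An arm removed non-prematurely in round $r$ has $c_a<t_r$. By (6), such arms have total weight at most 1. The survivor also has weight at most 1. Hence $X\ge m-2$.

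For a test of arm $a$, let $\xi$ indicate a premature removal. The product over successive tests of $\exp\big(4y_a\xi-\beta(e^{4y_a}-1)\big)$ is a nonnegative supermartingale. By (7) and $e^{4y}-1\le e^4y$ on $[0,1]$, we get $\mathbb E[e^{4X}]\le e^m$. Markov's inequality yields
$$e_j\le e^{8-3m}.\tag{10}$$

**Step 5: Summing over runs.** Write $s_j,n_j,m_j$ for the values in run $j$. They are deterministic. The geometric mean of (9) and (10) gives
$$e_j\le2^7e^4\sqrt{\eta\,m_js_j}\;e^{-3m_j/2}.$$
For $j\ge j_0$, subadditivity of the square root gives
$$\sqrt{s_j}\le2^{-(j-j_0)/2}\sqrt{s_{j_0}}+\sum_{a:\,W_{j_0}<c_a\le W_j}\sqrt{c_a/W_j}.$$
Summing geometric series, we obtain $\sum_{j\ge j_0}\sqrt{s_j}\le3.5(\sqrt{s_{j_0}}+n_{j_0})\le7m_{j_0}$.

Group the runs by the value $d=\lfloor m_j\rfloor\ge1$, and take $j_0$ to be the first run of each group. Then
$$\sum_je_j\le7\cdot2^7e^4\sqrt\eta\sum_{d\ge1}(d+1)^{3/2}e^{-3d/2}\le10^5\sqrt\eta=\delta/10.$$
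The total error probability is at most $6\eta+\delta/10\le\delta$. ∎

## E Analysis of PGE: Proof of Theorem 4

Write $T=T^\star_{\rm KL}$ and $U_0=\min\{T,\,1/(1-\mu_\star)\}$. Note that $\log(1/\eta)\asymp\log(1/\delta)$.

### E.1 Technical results

**Lemma 5 (Bounds on the KL characteristic time).** We have $vH_2\le T$ and $1/\Delta_{\min}\le T$. Every arm with $\Delta_a>2v$ satisfies $U_0\Delta_a\ge1$, and
$$\sum_{a:\,\Delta_a>2v}\frac1{\Delta_a\log(16U_0\Delta_a)}\le4T.$$

*Proof.* Let $\omega$ be an optimal allocation and put $n_a=T\omega_a$. By the definition of $T$ and continuity, for all $a\ne\star$ and $y\in[\mu_a,\mu_\star]$,
$$n_\star\,\mathrm{kl}(\mu_\star,y)+n_a\,\mathrm{kl}(\mu_a,y)\ge1.$$
The choice $y=\mu_\star$ and (2) give $n_a\ge v/\Delta_a^2$. At the midpoint, $y(1-y)\ge\Delta_a/4$, so both divergences are at most $\Delta_a$. Hence $T\Delta_a\ge1$.

Now suppose that $\Delta_a>2v$. Since $\Delta_a<\mu_\star$, we get $\mu_\star>1/2$, and then $\Delta_a>1-\mu_\star$. Thus $U_0\Delta_a\ge1$.

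Take $y=\mu_\star-1/(8T)$, which is at least $\max(\mu_a,3/8)$. By (2), $\mathrm{kl}(\mu_\star,y)\le1/(2T)$. Since $1-y\ge1/(8U_0)$ and $1-\mu_a\le2\Delta_a$,
$$\mathrm{kl}(\mu_a,y)\le(1-\mu_a)\log\frac{1-\mu_a}{1-y}\le2\Delta_a\log(16U_0\Delta_a).$$
Therefore $n_a\ge1/(4\Delta_a\log(16U_0\Delta_a))$. Summing the bounds on $n_a$ over $a$ finishes the proof. ∎

Since $c_a\le v/\Delta_a^2+1/\Delta_a+1/(\epsilon\Delta_a)$, Lemma 5 implies
$$\sum_{a\ne\star}c_a\lesssim\mathcal C,\qquad(c_{\max}+U_0)\log(1/\eta)\lesssim\mathcal C.\tag{11}$$

**Lemma 6 (Charging).** Let $(X_r)_{r\ge0}$ be nonnegative random variables with $\mathbb E[X_r]\lesssim\sum_ib_i4^{-|r-k_i|}$, for finitely many weights $b_i>0$ and integers $k_i\ge0$. Let $\ell_r\ge1$ be deterministic, with $|\ell_{r+1}-\ell_r|\le2$. For any sub-probability $q$ on the integers with all $q(k_i)>0$,
$$\mathbb E\sum_rX_r\Big(1+\frac{L(X_r)}{\ell_r}\Big)\le\frac W{100}+C\sum_ib_i\Big(1+\frac1{\ell_{k_i}}\log\frac1{\eta\,q(k_i)}\Big).$$
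Terms with $X_r=0$ are read as zero.

*Proof.* Put $\gamma_r=\frac1{300}\sum_kq(k)2^{-|r-k|}$, so that $\sum_r\gamma_r\le1/100$. For every $x>0$,
$$x\log_+(W/x)\le x\log(1/\gamma_r)+x\log_+(\gamma_rW/x)\le x\log(1/\gamma_r)+\gamma_rW.$$
The left side of the lemma is thus at most
$$\frac W{100}+\sum_r\mathbb E[X_r]\Big(1+\frac1{\ell_r}\log\frac1{\eta\gamma_r}\Big).$$
With $d=|r-k_i|$, we have $\log(1/\gamma_r)\le\log(300/q(k_i))+d$ and $1/\ell_r\le(1+2d)/\ell_{k_i}$. The claim follows because $\sum_d(1+d)^24^{-d}$ is finite. ∎

### E.2 The scout

Suppose that $\epsilon>1$. Let $r^\circ$ be the largest $r$ with $t_r\le U_0$. It exists because $U_0\ge1=t_0$.

**Lemma 7.** If $W/\mathcal C$ exceeds a sufficiently large absolute constant, then $\mathbb P(U\ge U_0/1600)\ge0.9$.

*Proof.* Let $k_a=\lceil\log_4(1/\Delta_a)\rceil$. By Lemma 3(c), each executed scout round $r\ge k_a+5$ removes an active arm $a\ne\star$ with probability at least $15/16$.

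Let $X_r$ be the scout's value of $w$ if it arrives at round $r$ and $r\le r^\circ$. Otherwise let $X_r=0$. Then
$$\mathbb E[X_r]\lesssim U_04^{-|r-r^\circ|}+\sum_{a\ne\star}\Delta_a^{-1}4^{-|r-k_a|}.$$
On each group $G_k$, the index $k_a$ takes at most two values. Let $q$ place mass $p_k^{(1)}/4$ on each of them, and a further mass $1/2$ on $r^\circ$.

Apply Lemma 6 with this $q$ and $\ell_r\equiv\epsilon$. Apply it again to $t_r\mathbf 1\{r\le r^\circ\}$, with $\ell_r\equiv1$ and a point mass at $r^\circ$. By (11), the expected charge of rounds $0,\dots,r^\circ$ is at most $W/50+C\mathcal C$. For large $W/\mathcal C$, this charge exceeds $W$ with probability at most $0.03$.

For $r\le r^\circ$, we have $t_r(1-\mu_\star)\le1$. The scout's executed rounds also satisfy (6). By Lemma 3(c), the best arm is removed before round $r^\circ$ with probability at most $2\cdot18^{-50}+\eta\le0.01$.

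Outside these two events, round $r^\circ$ is executed with $\star$ active. With probability at least $0.99$, its arm $b$ has $g_{t_{r^\circ}}(b)\le1$. Lemma 2 then gives $t_{r^\circ}\le4c_b$, and hence $t_{r^\circ}(1-\mu_b)\le6$. Such an arm is flagged with probability at most $0.01$. If it is not flagged, then $U\ge t_{r^\circ}/400\ge U_0/1600$. ∎

### E.3 A run with a large budget returns an arm

**Lemma 8.** There is an absolute constant $C_0$ such that run $j$ returns an arm with probability at least $3/4$ whenever $W_j\ge C_0(\mathcal C+c_{\max}\log j)$.

*Proof.* Condition on a valid $U$ that, when $\epsilon>1$, also satisfies $U\ge U_0/1600$. The excluded values have probability at most $0.1+\eta$. The sequence $(\ell_r)$ is now deterministic and satisfies the hypothesis of Lemma 6. We bound the charges of the rounds at which $\star$ is active, including a round at which the run aborts.

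**Step 1: Choice of $q$.** Put $X_r=w_r\mathbf 1\{\star\in S_r\}$. A nonempty $S_r$ satisfies $|S_r|\le2(|S_r|-1)$, so Lemma 4 gives
$$\mathbb E[X_r]\lesssim\sum_{a\ne\star}c_a4^{-|r-r_a|}.$$
On each group $G_k$, the costs $c_a$ differ by a factor of at most 4. Hence $r_a$ takes at most two values there. Let $q$ place mass $(p_k^{(1)}+p_k^{(2)})/8$ on each of them. When $\epsilon>1$, add mass $2^{-|r-r^\circ|}/6$ at every $r$. The total mass is at most 1.

**Step 2: Cost of the sweeps.** We claim that
$$\sum_{a\ne\star}\frac{c_a}{\ell_{r_a}}\log\frac1{\eta\,q(r_a)}\lesssim\mathcal C.\tag{12}$$

First consider the arms for which $\epsilon\le1$, or $\ell_{r_a}=\epsilon$, or $\Delta_a\le2v$. In each case,
$$\frac{c_a}{\ell_{r_a}}\le3\Big(\frac v{\Delta_a^2}+\frac1{\epsilon\Delta_a}\Big).$$
By the choice of $q$ and $vH_2\le T$, their total contribution is at most a constant times
$$vH_2\Big(\log\frac1\eta+\mathrm{Ent}_2\Big)+\frac{H_1}\epsilon\Big(\log\frac1\eta+\mathrm{Ent}_1\Big)\lesssim\mathcal C.$$

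For every other arm, we have $\epsilon>1$, $\Delta_a>2v$ and $t_{r_a}\asymp c_a\asymp1/\Delta_a$. Since $U\ge U_0/1600$ and $U_0\Delta_a\ge1$,
$$\ell_{r_a}=1+\log_+(U/t_{r_a})\gtrsim\log(16U_0\Delta_a)\gtrsim1+|r_a-r^\circ|\gtrsim\log\frac1{q(r_a)}.$$
By Lemma 5, these arms contribute $O(H_1+T\log(1/\eta))=O(\mathcal C)$. This proves (12).

Lemma 6 and (11) now bound the expected sum of the first parts of the charges by $W/100+C\mathcal C$.

**Step 3: Cost of the gates.** Put $X'_r=t_r\mathbf 1\{\star\in S_r\}$. Lemma 4 gives $\mathbb E[X'_r]\lesssim c_{\max}4^{-|r-R|}$. Apply Lemma 6 with $\ell_r\equiv1$ and a point mass at $R$. The expected sum of the second parts of the charges is at most
$$W/100+Cc_{\max}\big(\log(1/\eta)+\log j\big).$$

**Step 4: Conclusion.** Take $C_0$ large. By (11) and Markov's inequality, the run aborts with $\star$ active with probability at most $0.03$. By (6), (8) and Step 1 of Appendix D.3, the arm $\star$ is removed with probability at most $4\eta$. A run has finitely many rounds, so it fails to return an arm with probability at most $0.13+5\eta<1/4$. ∎

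### E.4 Concluding the proof

Sweep $i$ of round $r$ tests at most $2^{1-i}|S_r|$ arms, using $O(t_r(L(w_r)/\ell_r+i))$ pulls for each. Together with Lemma 3(b), this shows that an executed round uses at most a constant times its charge. The same holds for the scout. Hence run $j$ always uses $O(W_j)$ pulls.

Let $j_1$ be the first index from which the condition of Lemma 8 holds for all runs. For $y\ge0$, the inequality $2^{j-1}\ge y\log j$ holds whenever $2^{j-1}\ge Cy\log\log(16+y)$. Taking $y=2C_0c_{\max}/B$ gives
$$W_{j_1}\lesssim B+\mathcal C+c_{\max}\log\log(16+c_{\max}/B).$$
The runs are independent, so
$$\mathbb E[\tau]\lesssim\sum_{j<j_1}W_j+\sum_{j\ge j_1}4^{-(j-j_1)}W_j\lesssim W_{j_1}.$$
For $B=1/\bar\epsilon$, we have $B\le c_{\max}\lesssim\mathcal C$ and $c_{\max}/B\le2/\Delta_{\min}^2$. This gives the second statement of Theorem 4. ∎
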